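\documentclass[preprint,1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SM}{\operatorname{SM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nt}{\mathrm{not}}
\newcommand{\ePL}{e_{\mathrm{PL}}}
\newcommand{\adjoint}{\mathbin{\&}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{The number of negations needed to translate\\ extended multi-adjoint logic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

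\begin{abstract}
An extended multi-adjoint logic program can be translated into a normal one by spending one negation on each symbol in an order-reversing argument, and one more on the constraints. We study how far this number can be lowered on the unit interval. Assume that the stable models form a compact set $X$ with at least two points. If the new symbols must depend continuously on the old ones, as in the known translation, the optimum is one plus the least dimension of a Euclidean space in which $X$ embeds. It is attained by a tight program, that is, one without positive loops, with continuous operators. For translations of \L ukasiewicz programs into tight \L ukasiewicz normal programs, the same formula holds with piecewise linear embeddings. If positive loops and discontinuous dependence are allowed, the \L ukasiewicz optimum is $\max\{\dim X,1\}+1$. We deduce that the existence of a tight \L ukasiewicz normal translation with at most $k$ negations is decidable for $k\le4$ and undecidable for every $k\ge6$. In the latter case, passing from $k+1$ to $k$ negations can enlarge a tight program beyond any computable bound.
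\end{abstract}

\end{frontmatter}

\section{Introduction}

Multi-adjoint logic programming, due to Medina, Ojeda-Aciego and Vojt\'a\v{s}~\cite{MOV}, allows several implications and arbitrary order-preserving aggregators in one program. Cornejo, Lobo and Medina added a negation under the stable model semantics, obtaining multi-adjoint normal logic programs (MANLPs)~\cite{CLM18}. They later added constraints and aggregators with order-reversing arguments, obtaining extended multi-adjoint logic programs (EMALPs)~\cite{CLM20}. Semantics of this kind have recently been reconstructed within approximation fixpoint theory~\cite{KHS,KSHS}.

The main result of~\cite{CLM20}, which builds on work of Janssen et al.~\cite{Janssen}, is a translation of EMALPs into MANLPs. It gathers all the non-monotonicity of a program in rules $\nt_q\leftarrow\neg q$. There is one such rule for each symbol $q$ in an order-reversing argument, and a further one if the program has constraints. These rules measure how much has to be guessed, since a stable model is determined by its values on the negated symbols. It is therefore natural to ask how many of them are necessary.

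We will show that, on $[0,1]$, the answer is topological. In the translation of~\cite{CLM20}, the values of the new symbols depend continuously on the original stable model. We call such translations \emph{homeomorphic}. Suppose that the set $X$ of stable models is compact and has at least two points. Then the least number of negations in a homeomorphic translation is
\[
1+\min\{m\mid X\text{ embeds in }\R^m\}
\]
(Theorem~\ref{th:main}). The lower bound holds whatever operators and constraints the target program uses. The upper bound is attained by a MANLP which has continuous operators and is \emph{tight}, that is, free of positive loops. For example, if $X$ is a finite graph, three negations suffice exactly when the graph is planar. For programs with a non-empty compact set of stable models, we also obtain the elimination of constraints by continuous operators asked for in~\cite[Section~6]{CLM20}. Unlike the translation of~\cite{CLM20}, ours treat the program as a whole and not rule by rule.

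We then turn to \L ukasiewicz programs with rational constants, which can be given to an algorithm. For tight \L ukasiewicz targets, the formula holds with piecewise linear embeddings. For arbitrary \L ukasiewicz targets, the optimum is $\max\{\dim X,1\}+1$ (Theorem~\ref{th:luk}). The second number is computable, but the first is not. Given a tight \L ukasiewicz MANLP with seven negations, no algorithm decides whether it has a homeomorphic translation with six. When a tight \L ukasiewicz one exists, its size has no computable bound (Theorem~\ref{th:und} and Corollary~\ref{cor:size}). In particular, it is undecidable whether the translation of~\cite{CLM20} is optimal among the homeomorphic translations of a given program.

The closest earlier results concern circuits. Markov~\cite{Markov} determined the least number of negations needed to compute a Boolean function, and Kochergin and Mikhailovich~\cite{KM} treated finitely many truth values. There, the answer is a logarithm of the number of decreases along a chain, and it is computable. We know of no earlier result of this type for stable models on $[0,1]$. Several of our tools come from other areas. Projecting an unordered set onto a hyperplane is a device of Hirsch~\cite{Hirsch}. Forcing monotonicity with a large multiple of the coordinate sum is due to Smale~\cite{Smale}. Robbins~\cite{Robbins} showed that every non-empty closed subset of a ball is a fix-point set. Our undecidability proof follows Matou\v{s}ek, Tancer and Wagner~\cite{MTW} in deriving non-embeddability from Novikov's theorem. Undecidability has been transferred from topology to piecewise linear algebra before, by Glass and Madden~\cite{GM}.

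Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} gives a translation which attains it. Section~\ref{sec:luk} deals with \L ukasiewicz programs, and Section~\ref{sec:und} with the decision problem. Section~\ref{sec:end} contains conclusions and some open questions.

\section{Extended multi-adjoint logic programming on the unit interval}\label{sec:prelim}

We begin with the notions of~\cite{CLM20}, for the lattice $[0,1]$. Tuples are ordered componentwise. We write $\wedge$ and $\vee$ for minimum and maximum, $\tr(t)=\min\{1,\max\{0,t\}\}$ for truncation, and
\[
\neg x=1-x,\qquad x\oplus y=\tr(x+y),\qquad x\otimes y=\tr(x+y-1).
\]
In an adjoint pair $(\adjoint_i,\leftarrow_i)$, the conjunctor $\adjoint_i$ is order-preserving with identity element $1$, and $x\le(z\leftarrow_i y)$ is equivalent to $x\adjoint_i y\le z$.

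\begin{definition}
An \emph{EMALP} $\P$ is a finite set of rules
\[
\langle l\leftarrow_i @[p_1,\dots,p_m;p_{m+1},\dots,p_n];\vartheta\rangle
\]
where $p_1,\dots,p_n$ are distinct propositional symbols, $\vartheta\in[0,1]$, and the mapping $@\colon[0,1]^n\to[0,1]$ is order-preserving before the semicolon and order-reversing after it. The head $l$ is a symbol or a constant in $[0,1]$. In the second case $\vartheta=1$, and the rule is a \emph{constraint}. A \emph{MANLP} is an EMALP without constraints whose bodies are written as $@[p_1,\dots,p_m,\neg p_{m+1},\dots,\neg p_n]$, with $@$ order-preserving.
\end{definition}

The set of symbols of $\P$ is $\Pi_\P$. Those which occur after a semicolon, or under $\neg$ in a MANLP, are the \emph{negated symbols}, and they form the set $\N_\P$. An interpretation is a point of the cube $[0,1]^{\Pi_\P}$. It satisfies a rule if $\vartheta\adjoint_i b\le h$, where $b$ and $h$ are the values of the body and the head. When $\vartheta=1$, this means $b\le h$, and we write the rule simply as $l\leftarrow\mathcal B$.

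The \emph{reduct} $\P_J$ is obtained by evaluating all order-reversing arguments at the interpretation $J$. An interpretation $M$ is a \emph{stable model} if it is the least model of $\P_M$. The set $\SM(\P)$ of stable models carries the topology of the cube.

Let $F(I,J)(p)$ be the maximum of the values
\[
\vartheta\adjoint_i @[I(p_1),\dots,I(p_m);J(p_{m+1}),\dots,J(p_n)]
\]
over the rules with head $p$, or $0$ if there are none. By the Knaster--Tarski theorem, the rules of $\P_J$ other than constraints have a least model $\Gamma(J)$, the least fix-point of $F(\cdot,J)$. The mapping $\Gamma$ is order-reversing, and it depends only on the symbols negated outside constraints. The models of the constraints of $\P_J$ form a down-set. Hence
\begin{equation}\label{eq:stable}
M\in\SM(\P)\iff \Gamma(M)=M\text{ and $M$ satisfies the constraints of $\P$.}
\end{equation}

Three classes of programs will be used. The first is the counterpart of the classical condition of Fages~\cite{Fages}.

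\begin{definition}
An EMALP is called:
\begin{enumerate}
\item \emph{tight}, if the directed graph which joins the head symbol of each rule to the symbols in its order-preserving arguments has no cycles;
\item \emph{continuous}, if its conjunctors and bodies are continuous mappings;
\item a \emph{\L ukasiewicz program}, if its conjunctors are $\wedge$ or $\otimes$, all its weights and constants are rational, and each body is a term built from $p_1,\dots,p_m$, $\neg p_{m+1},\dots,\neg p_n$ and constants with $\wedge,\vee,\otimes,\oplus$.
\end{enumerate}
\end{definition}

A set is \emph{semilinear} if it is a finite Boolean combination of half-spaces with rational coefficients. A \emph{rational polyhedron} is the union of a finite simplicial complex with rational vertices. A bounded semilinear set can be effectively partitioned into relative interiors of simplices of such a complex. If it is compact, it is a rational polyhedron.

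\begin{proposition}\label{prop:basic}
Let $\P$ be an EMALP.
\begin{enumerate}
\item If $\P$ is tight and continuous, then $\SM(\P)$ is compact. If, in addition, $\P$ has no constraints, then $\SM(\P)\ne\varnothing$.
\item If $\P$ is a \L ukasiewicz program, then $\SM(\P)$ is semilinear and can be computed from $\P$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\P$ is tight, induction along the acyclic graph shows that $F(\cdot,J)$ has only one fix-point. So $\Gamma(M)=M$ is equivalent to $F(M,M)=M$. For continuous $\P$, this equation and the constraints are closed conditions, and the equation has a solution by Brouwer's theorem.

For a \L ukasiewicz program, the definition of stable model is a first-order formula of linear real arithmetic with rational coefficients. Fourier--Motzkin elimination removes its quantifiers effectively.\qed
\end{proof}

\begin{remark}
The existence theorem in~\cite[Section~2]{CLM20} is stated for all continuous MANLPs. It needs a further hypothesis, such as tightness, and we do not use it. Indeed, for the program $\{z\leftarrow z\oplus q,\ q\leftarrow\neg z\}$ we have $\Gamma(J)(z)=1$ if $J(z)<1$, and $\Gamma(J)(z)=0$ if $J(z)=1$. So there is no stable model. Loops through $\oplus$ which force a crisp value are familiar in fuzzy answer set programming~\cite{Blondeel}.
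\end{remark}

The following family of programs will accompany us throughout the paper.

\begin{example}\label{ex:load}
A unit of load is shared among $n\ge2$ motors, and $p_i$ is the share of motor $i$. The sets of motors which may run together are the faces of a simplicial complex $T$ with vertices $1,\dots,n$. Let $\P_T$ be the tight \L ukasiewicz EMALP
\[
p_i\leftarrow\bigotimes_{j\ne i}\neg p_j\quad(1\le i\le n),\qquad\qquad
0\leftarrow\bigwedge_{i\in S}p_i\quad(S\text{ not a face of }T).
\]
The rules on the left give the equations $x_i=\max\{0,1-\sum_{j\ne i}x_j\}$. The zero vector is not a solution, and a positive coordinate forces $\sum_jx_j=1$. Conversely, every point of the cube with sum $1$ is a solution. The constraints say that the support of $x$ is a face. Hence $\SM(\P_T)$ is the standard geometric realization of $T$.

We write $\P_{n,d}$ for the program in which at most $d+1$ motors may run. Its stable models form the $d$-skeleton of the $(n-1)$-simplex.\qed
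\end{example}

\section{Counting the negations in a translation}\label{sec:lower}

In order to prove a lower bound, we must say which programs count as translations. We only retain the relation between the two sets of stable models.

\begin{definition}
An EMALP $\Q$ is a \emph{translation} of $\P$ if $\Pi_\P\subseteq\Pi_\Q$ and restriction to $\Pi_\P$ is a bijection $\SM(\Q)\to\SM(\P)$. The translation is \emph{homeomorphic} if the inverse of this bijection is continuous. We say that $\Q$ has $|\N_\Q|$ \emph{negations}.
\end{definition}

By Proposition~\ref{prop:basic}, every tight continuous translation is homeomorphic, because a continuous bijection between compact metric spaces is a homeomorphism. In the MANLPs constructed below, the sign $\neg$ occurs once for each negated symbol. The optima are therefore the same if one counts occurrences of $\neg$.

The translation of~\cite[Sections~4 and~5]{CLM20} first replaces the constraints by rules for a new negated symbol $p_\bot$, whose value is $0$ in every stable model. It then adds a symbol $\nt_q$, with value $1-M(q)$, for each negated symbol $q$. So it is homeomorphic. It has $|\N_\P|+1$ negations if $\P$ has constraints, and $|\N_\P|$ otherwise.

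The next lemma combines the classical argument for the minimality of stable models~\cite{GL} with a projection along the diagonal, as in~\cite{Hirsch}.

\begin{lemma}\label{lem:proj}
Let $\Q$ be an EMALP, and let $q_1,\dots,q_k\in\Pi_\Q$ include all the symbols negated outside constraints. If $k\le1$, then $\Q$ has at most one stable model. If $k\ge2$, the linear mapping
\[
\rho(M)=\big(M(q_1)-M(q_k),\dots,M(q_{k-1})-M(q_k)\big)\in\R^{k-1}
\]
is injective on $\SM(\Q)$.
\end{lemma}
\begin{proof}
Let $M,M'\in\SM(\Q)$, with $\rho(M)=\rho(M')$ if $k\ge2$. Then $M'(q_i)-M(q_i)$ does not depend on $i$, so we may assume that $M(q_i)\le M'(q_i)$ for all $i$. By~\eqref{eq:stable}, $M=\Gamma(M)\ge\Gamma(M')=M'$. Thus $M$ and $M'$ agree on $q_1,\dots,q_k$, and $M=\Gamma(M)=\Gamma(M')=M'$.\qed
\end{proof}

For a compact subset $X$ of a cube, let $e(X)$ be the least $m$ such that $X$ is homeomorphic to a subset of $\R^m$.

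\begin{theorem}\label{th:lower}
Let $\P$ be an EMALP such that $X=\SM(\P)$ is compact and has at least two points. Every homeomorphic translation of $\P$ has at least $e(X)+1$ negations.
\end{theorem}
\begin{proof}
Let $\Q$ be such a translation, with $k$ negations. By Lemma~\ref{lem:proj}, $k\ge2$ and the composition $X\to\SM(\Q)\to\R^{k-1}$ is continuous and injective. Since $X$ is compact, it is an embedding.\qed
\end{proof}

\begin{example}\label{ex:lower}
The program $\P_{n,n-1}$ has no constraints, and its stable models form an $(n-1)$-simplex. It needs $n$ negations in every homeomorphic translation, so the translation of~\cite{CLM20} is optimal for it.

Now let $d\ge1$ and $n\ge2d+3$. By the van Kampen--Flores theorem, the $d$-skeleton of the $(2d+2)$-simplex does not embed in $\R^{2d}$. On the other hand, every finite $d$-dimensional complex embeds linearly in $\R^{2d+1}$. Both facts are proved in~\cite{Matousek}. Hence $e(\SM(\P_{n,d}))=2d+1$, and the lower bound is $2d+2$. The translation of~\cite{CLM20} uses $n+1$ negations.\qed
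\end{example}

\section{Translating EMALPs into MANLPs with the fewest negations}\label{sec:upper}

We will now attain the lower bound. The idea is to place a copy of the set of stable models in a hyperplane whose points are pairwise incomparable. Some new symbols choose a point of this copy, and the original symbols are computed from that point. Fix $k\ge2$, and put
\[
W=[-\tfrac12,\tfrac12]^k,\qquad \sigma(w)=w_1+\dots+w_k,\qquad H=\{w\in\R^k\mid\sigma(w)=0\}.
\]
The new symbols are $u_1,\dots,u_k,\nt_1,\dots,\nt_k$ and $z$. Inside a rule, $w_i$ abbreviates $\frac12-\nt_i$. An order-reversing function of $w$ is thus an order-preserving function of the symbols $\nt_i$.

\begin{definition}\label{def:Q}
Let $\Pi$ be a finite set of symbols, and suppose that we are given:
\begin{enumerate}
\item a compact set $C\subseteq H\cap(-\frac12,\frac12)^k$ with $0\in C$, and a Lipschitz function $\delta\colon\R^k\to[0,\infty)$ whose zero set is $C$;
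\item an order-reversing mapping $D_p\colon W\to[0,1]$ for each $p\in\Pi$;
\item an order-preserving mapping $\varphi\colon W\to[0,1]$ which vanishes where $\sigma<0$, and an order-preserving body $\mathcal Z$, in symbols among $z,\nt_1,\dots,\nt_k$, such that $z\leftarrow\mathcal Z$ is satisfied exactly when $z\ge1-\varphi(w)$.
\end{enumerate}
Put $s_i(w)=\max\{-\delta(w),\min\{w_i,\delta(w)\}\}$. For $K>0$, the \emph{associated program} consists of the following rules, for $1\le i\le k$ and $p\in\Pi$:
\begin{align*}
\nt_i&\leftarrow\neg u_i, & u_i&\leftarrow\tr\big(w_i-s_i(w)-K\sigma(w)+z-\tfrac12\big),\\
z&\leftarrow\mathcal Z, & p&\leftarrow D_p(w).
\end{align*}
\end{definition}

The third item serves to discard some points of $C$. When no point has to be discarded, we take $\varphi=0$ and the constant body $\mathcal Z=1$. The associated program is then tight.

\begin{lemma}\label{lem:Q}
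For all sufficiently large $K$, the associated program is a MANLP with $k$ negations. Its stable models are the interpretations $M_a$, for $a\in C$ with $\varphi(a)=0$, given by
\[
M_a(u_i)=\tfrac12+a_i,\quad M_a(\nt_i)=\tfrac12-a_i,\quad M_a(z)=1,\quad M_a(p)=D_p(a).
\]
\end{lemma}
\begin{proof}
Let $K>0$ be a Lipschitz constant of all the functions $w_i-s_i(w)$ for the norm $\|\cdot\|_1$. If $w\le w'$, then $\|w'-w\|_1=\sigma(w')-\sigma(w)$. So $w_i-s_i(w)-K\sigma(w)$ is order-reversing, and the program is a MANLP.

Given an interpretation $J$, put $a_i=J(u_i)-\frac12$ and
\[
t_i=s_i(a)+K\sigma(a)+\varphi(a).
\]
The least model $\Gamma(J)$ assigns $\frac12-a_i$ to $\nt_i$, so that $w=a$. It then assigns $1-\varphi(a)$ to $z$, the value $\tr(\frac12+a_i-t_i)$ to $u_i$, and $D_p(a)$ to $p$. By~\eqref{eq:stable}, it suffices to show that a point $a\in W$ solves the system
\begin{equation}\label{eq:fix}
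\tr(\tfrac12+a_i-t_i)=\tfrac12+a_i\qquad(1\le i\le k)
\end{equation}
if and only if $a\in C$ and $\varphi(a)=0$.

If $a\in C$ and $\varphi(a)=0$, every $t_i$ vanishes and~\eqref{eq:fix} holds. Conversely, assume~\eqref{eq:fix}. Then $t_i=0$ if $|a_i|<\frac12$, while $t_i\le0$ if $a_i=\frac12$, and $t_i\ge0$ if $a_i=-\frac12$. In each case $a_it_i\le0$. Summing over $i$ gives
\[
\sum_{i=1}^k|a_i|\min\{|a_i|,\delta(a)\}+K\sigma(a)^2+\sigma(a)\varphi(a)\le0.
\]
All the terms are non-negative, the last one because $\varphi$ vanishes where $\sigma<0$. So the first sum is zero, which means that $\delta(a)=0$ or $a=0$. In both cases $a\in C$. It follows that $s_i(a)=\sigma(a)=0$ and $|a_i|<\frac12$, and therefore $\varphi(a)=t_i=0$.\qed
\end{proof}

The monotonicity of the mappings $D_p$ puts no restriction on their values in $C$. This follows from a one-sided form of McShane's extension formula~\cite{McShane}.

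\begin{lemma}\label{lem:ext}
Let $C\subseteq H\cap W$ be non-empty and compact. Every continuous mapping $h\colon C\to[0,1]$ has a continuous order-reversing extension $D\colon W\to[0,1]$.
\end{lemma}
\begin{proof}
Put $\gamma(a,w)=\sum_i\max\{a_i-w_i,0\}$. For $a,b\in H$ we have $\gamma(a,b)=\frac12\|a-b\|_1$. Since $h$ is bounded and uniformly continuous, there is a continuous order-preserving $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $|h(a)-h(b)|\le\omega(\gamma(a,b))$ for all $a,b\in C$. Define
\[
D(w)=\tr\Big(\min_{a\in C}\big(h(a)+\omega(\gamma(a,w))\big)\Big).
\]
This mapping is continuous because $C$ is compact, and order-reversing because each $\gamma(a,\cdot)$ is. For $w\in C$, the minimum is attained at $a=w$, so $D(w)=h(w)$.\qed
\end{proof}

The two lemmas lead to the exact number of negations.

\begin{theorem}\label{th:main}
Let $\P$ be an EMALP on $[0,1]$ such that $X=\SM(\P)$ is compact and has at least two points. The least number of negations in a homeomorphic translation of $\P$ is $e(X)+1$. It is attained by a tight continuous MANLP.
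\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. Let $k=e(X)+1$, and embed $X$ in $H\cong\R^{k-1}$. After a shift and a contraction, we obtain a set $C$ as in Definition~\ref{def:Q} and a homeomorphism $h\colon C\to X$. Let $\delta$ be the distance to $C$, $\varphi=0$ and $\mathcal Z=1$. For $p\in\Pi_\P$, let $D_p$ be the extension of $a\mapsto h(a)(p)$ given by Lemma~\ref{lem:ext}.

The associated program is tight and continuous. By Lemma~\ref{lem:Q}, its stable models are the $M_a$ with $a\in C$, and $M_a$ restricts to $h(a)$. So it is a homeomorphic translation of $\P$ with $k$ negations.\qed
\end{proof}

If $X$ has covering dimension $d$, then $d\le e(X)\le2d+1$, the second inequality being the Menger--N\"obeling theorem~\cite{HW}. The optimum thus lies between $d+1$ and $2d+2$, however large the program is. By Example~\ref{ex:lower}, both values occur for each $d\ge1$.

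The elimination of constraints in~\cite{CLM20} uses discontinuous operators and one extra negation. The next result shows that both can be avoided, in particular, for every tight continuous EMALP which has a stable model.

\begin{corollary}\label{cor:constraints}
An EMALP $\P$ has a translation into a tight continuous MANLP if and only if $\SM(\P)$ is non-empty and compact. In that case, there is one with at most $k$ negations, where $k$ is the number of symbols negated outside the constraints of $\P$.
\end{corollary}
\begin{proof}
The condition is necessary by Proposition~\ref{prop:basic}. If $\SM(\P)=\{M\}$, the facts $p\leftarrow M(p)$ form a translation. If $\SM(\P)$ is compact with at least two points, Lemma~\ref{lem:proj} gives $e(\SM(\P))\le k-1$, and Theorem~\ref{th:main} applies.\qed
\end{proof}

Some restriction on the translation is needed for the question to have a non-trivial answer. Arbitrary continuous aggregators in a positive loop reduce the number of negations to two, the least value allowed by Lemma~\ref{lem:proj} when there are several stable models.

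\begin{proposition}\label{prop:two}
If $X=\SM(\P)$ is non-empty and compact, then $\P$ has a translation, in general not homeomorphic, into a continuous MANLP with two negations.
\end{proposition}
\begin{proof}
Let $k=2$, so that $H$ is a line. Take a Cantor set $C$ as in Definition~\ref{def:Q}. Like every non-empty compact metric space, $X$ is the image of a continuous mapping $h\colon C\to X$. Choose $\delta$ and $D_p$ as in the proof of Theorem~\ref{th:main}. For $j\ge1$, define the compact set
\[
B_j=\{a\in C\mid h(a)=h(b)\text{ for some }b\in C\text{ with }b_1\le a_1-1/j\}.
\]
Each fibre of $h$ has exactly one point outside $\bigcup_jB_j$, the one with the least first coordinate. Let $\varphi(w)=1/j$ for the least $j$ such that $w\ge b$ for some $b\in B_j$, and $\varphi(w)=0$ if there is no such $j$. Then $\varphi$ is order-preserving and vanishes where $\sigma<0$. On $C$ it is positive exactly on $\bigcup_jB_j$, since comparable points of $H$ are equal.

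For $\varepsilon>0$, the set where $\varphi\ge\varepsilon$ is a finite union of closed sets. Hence
\[
E=\{(t,v)\in[0,1]\times W\mid t\ge1-\varphi(v)\}
\]
is closed. It is an up-set containing $\{1\}\times W$. Using the maximum norm, put $\mathcal Z=\tr\big(z+\dist((z,w),E)\big)$. This body is continuous, and it is order-preserving in $z$ because the distance is $1$-Lipschitz. It is order-reversing in $w$: if $w\le w'$ and $(t,v)\in E$, then $(t,v\vee w')\in E$ is at least as close to $(z,w')$ as $(t,v)$ is to $(z,w)$. Finally, $\mathcal Z\le z$ holds exactly on $E$. By Lemma~\ref{lem:Q}, the associated program is a translation of $\P$.\qed
\end{proof}

\section{Translating into \L ukasiewicz MANLPs}\label{sec:luk}

The aggregators of the previous section depend on the program and need not have a finite description. We will now carry out the construction with the fixed connectives $\wedge,\vee,\otimes,\oplus$.

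We abbreviate ``piecewise linear'' as PL, and refer to~\cite{RS} for PL topology. For a polyhedron $X$, let $\ePL(X)$ be the least $m$ such that $X$ has a PL embedding in $\R^m$. A mapping is \emph{rational PL} if it is affine on the simplices of a triangulation with rational vertices, and takes rational values at these vertices.

A \emph{lattice function} on $\R^k$ is built with $\max$ and $\min$ from finitely many affine functions with rational coefficients. The coefficients of the variables in these affine functions are its \emph{slopes}. Lattice functions are Lipschitz. They are closed under sums and differences, and so are those with integer slopes.

The next lemma collects three known facts, with short proofs. For the second, see~\cite[Chapter~3]{CDM} and~\cite{CK}. The perturbation argument in the third goes back to Beynon~\cite{Beynon}.

\begin{lemma}\label{lem:PL}
The following statements hold.
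\begin{enumerate}
\item Every non-empty rational polyhedron $C\subseteq\R^k$ is the zero set of a non-negative lattice function. Every rational PL function $h\colon C\to\R$ extends to a lattice function.
\item If $f$ is a lattice function whose slopes are non-negative integers, then $\tr(f)$ is given on the unit cube by a term in $\wedge,\vee,\otimes,\oplus$ and rational constants.
\item If a rational polyhedron $X$ has a PL embedding in $\R^m$, then there is a rational PL homeomorphism from a rational polyhedron in $\R^m$ onto $X$.
\end{enumerate}
The constructions in (1) and (2) are effective.
\end{lemma}
\begin{proof}
(1) Take a rational triangulation of $C$ on whose simplices $\tau_j$ the function $h$ agrees with rational affine functions $\ell_j$. Describe $\tau_j$ by finitely many rational affine inequalities $\lambda\le0$, and let $\delta_j$ be the maximum of $0$ and these functions $\lambda$. Then $\min_j\delta_j$ has zero set $C$.

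For each $i,j$, cut $\tau_i$ into finitely many polytopes on which $\delta_j$ is affine. At each of their vertices $v$, either $\delta_j(v)>0$, or $v\in\tau_i\cap\tau_j$ and $\ell_j(v)=\ell_i(v)$. So, for a large integer $\Lambda$, the inequality $\ell_j-\Lambda\delta_j\le\ell_i$ holds at all these vertices, and hence on $\tau_i$. Therefore $\max_j(\ell_j-\Lambda\delta_j)$ extends $h$.

(2) Since $\tr$ commutes with $\max$ and $\min$, we may assume that $f$ is affine. We use induction on the sum of its slopes, starting from the constants. The inductive step is the identity
\[
\tr(\ell+y)=(\tr(\ell)\oplus y)\otimes\tr(\ell+1)\qquad(\ell\in\R,\ y\in[0,1]),
\]
which is immediate in each of the cases $\ell\ge0$, $-1\le\ell\le0$ and $\ell\le-1$.

(3) Let $T$ be a rational triangulation of $X$. The embedding is affine on the simplices of some subdivision $T'$. A mapping of this kind is injective exactly when disjoint simplices have disjoint images, so injectivity survives small changes of the images of the vertices. We may therefore choose such an embedding $f$ with rational images of all vertices.

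Let $g$ be affine on the simplices of $T'$ and send each vertex to a nearby rational point of the smallest simplex of $T$ containing it. For the same reason, $g$ is injective. It maps each simplex of $T$ into itself. A continuous self-mapping of a simplex which maps every face into itself is surjective, so $g(X)=X$. The required homeomorphism is $g\circ f^{-1}$.\qed
\end{proof}

\L ukasiewicz terms only provide integer slopes. This causes no difficulty, because we are free to shrink the copy of the set of stable models.

\begin{proposition}\label{prop:real}
Let $m\ge1$, let $B\subseteq C\subseteq\R^m$ be rational polyhedra with $C\ne\varnothing$, and let $h\colon C\to[0,1]^\Pi$ be rational PL. One can compute a \L ukasiewicz MANLP $\Q$ with $m+1$ negations, and an injective PL mapping $a\mapsto M_a$ on $C$, such that $M_a$ restricts to $h(a)$ and
\[
\SM(\Q)=\{M_a\mid a\in C\setminus B\}.
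\]
If $B=\varnothing$, then $\Q$ is tight.
\end{proposition}
\begin{proof}
Let $k=m+1$. Identify $\R^m$ with $H$ by a rational affine isomorphism which sends a vertex of $C$ to $0$. Lemma~\ref{lem:PL}(1) gives a lattice function $\delta\ge0$ with zero set $C$, and lattice functions $g_p$ extending the coordinates of $h$. If $B\ne\varnothing$, it also gives $\beta\ge0$ with zero set $B$.

Let $N$ be a large common multiple of the denominators of all their slopes. Replace $C$ and $B$ by $C/N$ and $B/N$, and replace each of these functions $f(w)$, and $h$ likewise, by $f(Nw)$. Now all the slopes are integers and $C\subseteq(-\frac12,\frac12)^k$. Take a large integer $K$ such that all the slopes of
\[
w_i-s_i(w)-K\sigma(w),\qquad g_p-K\sigma,\qquad \theta=\beta-K\sigma
\]
are non-positive and Lemma~\ref{lem:Q} applies. Put $D_p=\tr(g_p-K\sigma)$. It is order-reversing, and $D_p(a)=h(a)(p)$ for $a\in C$.

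If $B=\varnothing$, take $\varphi=0$ and $\mathcal Z=1$. Otherwise, let $\varphi(w)=1$ if $\theta(w)\le0$ and $\varphi(w)=0$ if $\theta(w)>0$, and put
\[
\mathcal Z=z\oplus\tr(\theta(w)).
\]
Then $\varphi$ is order-preserving and vanishes where $\sigma<0$. On $H$ it is positive exactly on $B$. Moreover, $\mathcal Z\le z$ holds if and only if $z=1$ or $\theta(w)\le0$, that is, if and only if $z\ge1-\varphi(w)$.

Let $\Q$ be the associated program. In the variables $\nt_i=\frac12-w_i$ and $z$, every truncated expression in $\Q$ has non-negative integer slopes. By Lemma~\ref{lem:PL}(2), $\Q$ is a \L ukasiewicz MANLP, and Lemma~\ref{lem:Q} gives its stable models.\qed
\end{proof}

We can now determine the optimum both with and without positive loops.

\begin{theorem}\label{th:luk}
Let $\P$ be a \L ukasiewicz EMALP such that $X=\SM(\P)$ has at least two points.
\begin{enumerate}
\item The least number of negations in a translation of $\P$ into a \L ukasiewicz MANLP is $\max\{\dim X,1\}+1$.
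\item If $X$ is compact, the least number of negations in a translation of $\P$ into a tight \L ukasiewicz MANLP is $\ePL(X)+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Q$ be a \L ukasiewicz translation with $k$ negations. By Lemma~\ref{lem:proj}, $k\ge2$. The restriction and $\rho$ are linear mappings which are injective on the semilinear set $\SM(\Q)$. Such mappings preserve the dimension of each simplex in a partition of this set, so $\dim X=\dim\SM(\Q)\le k-1$. If $\Q$ is tight, then $\SM(\Q)$ is a polyhedron by Proposition~\ref{prop:basic}. Both mappings are then PL homeomorphisms onto their images, so $\ePL(X)\le k-1$. This proves the two lower bounds.

For the upper bound in (1), partition $X$ into the relative interiors of rational simplices $\tau_j$. Let $m=\max\{\dim X,1\}$, and choose pairwise disjoint rational simplices $\tau'_j\subseteq\R^m$ with $\dim\tau'_j=\dim\tau_j$. Let $C$ be their union and $B$ the union of their relative boundaries. Let $h$ map each $\tau'_j$ affinely onto $\tau_j$. Then $h$ is a bijection from $C\setminus B$ onto $X$, and Proposition~\ref{prop:real} gives a translation with $m+1$ negations.

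For the upper bound in (2), apply Proposition~\ref{prop:real}, with $B=\varnothing$, to the homeomorphism given by Lemma~\ref{lem:PL}(3) for $m=\ePL(X)$.\qed
\end{proof}

\begin{example}
Consider again $\P_{n,d}$, with $d\ge1$ and $n\ge2d+3$. By Example~\ref{ex:lower}, both embedding dimensions are $2d+1$. The numbers of negations are as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Translation & Negations\\
\hline
The one given in~\cite{CLM20} & $n+1$\\
Best homeomorphic translation & $2d+2$\\
Best tight \L ukasiewicz MANLP & $2d+2$\\
Best \L ukasiewicz MANLP & $d+1$\\
Best continuous MANLP & $2$\\
\hline
\end{tabular}
\end{center}
A single positive loop halves the number of negations in the \L ukasiewicz setting. By Theorem~\ref{th:luk} and the inequality $\ePL(X)\le2\dim X+1$, loops never save more than one half when a tight translation exists.\qed
\end{example}

The two embedding dimensions can differ. Consequently, general aggregators can save a negation in a tight translation of a \L ukasiewicz program.

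\begin{example}
Let $\Sigma$ be a triangulation of the Poincar\'e homology $3$-sphere. Its double suspension is the join of $\Sigma$ with a circle of four edges, and it is homeomorphic to $S^5$ by the theorem of Edwards and Cannon~\cite{Cannon}. Remove one open $5$-simplex to obtain a complex $T$, and let $X=\SM(\P_T)$. Then $e(X)=5$.

Let $x$ be an interior point of an edge of the circle which is not in the removed simplex. By invariance of domain, a PL embedding of $X$ in $\R^5$ would send $x$ to an interior point of the image. The link of $x$ would then be a PL $4$-sphere. But this link is the suspension of $\Sigma$, which is not a PL manifold. Hence $\ePL(X)\ge6$.

Thus $\P_T$ has a tight continuous normal translation with six negations, whereas every tight \L ukasiewicz one has at least seven.\qed
\end{example}

\section{Deciding whether a negation can be saved}\label{sec:und}

The optimum in Theorem~\ref{th:luk}(1) is computable, and so is a translation which attains it. This section studies the same question for tight translations. With few negations, it can be answered.

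\begin{proposition}
For each $k\le4$, it is decidable whether a \L ukasiewicz EMALP has a translation into a tight \L ukasiewicz MANLP with at most $k$ negations.
\end{proposition}
\begin{proof}
Compute the set $X$ of stable models. If it is empty or not compact, the answer is negative by Corollary~\ref{cor:constraints}. If it is a single point, this point is rational, and a set of facts gives a positive answer. Otherwise, by Theorem~\ref{th:luk}, we must decide whether $\ePL(X)\le k-1$. This fails if $k\le1$ or $\dim X>k-1$. A finite complex embeds in $\R$ exactly when it is a disjoint union of paths and points. PL embeddability of finite complexes in $\R^2$ is decidable by~\cite[Appendix~A]{MTW}, and in $\R^3$ by~\cite[Corollary~1.2]{MSTW}.\qed
\end{proof}

For larger $k$, we need three classical theorems. A \emph{PL homology $m$-sphere} is a closed PL $m$-manifold with the integral homology of $S^m$. Let $m\ge5$.
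\begin{itemize}
\item[(T1)] There is a computable sequence of triangulated PL homology $m$-spheres $\Sigma_j$ such that each $\Sigma_j$ is either a PL sphere or not simply connected, and no algorithm decides which case holds. This is Novikov's theorem; see~\cite[Theorem~3.1]{MTW}, and~\cite{CL} or~\cite[Appendix]{Nabutovsky} for proofs.
\item[(T2)] Every PL homology $m$-sphere bounds a compact contractible PL manifold (Kervaire~\cite{Kervaire}).
\item[(T3)] Every simply connected PL homology $(m+1)$-sphere is a PL sphere. This is the generalized Poincar\'e theorem; see~\cite{RS}.
\end{itemize}

The next lemma is a variant of~\cite[Lemma~3.3]{MTW}. We need its negative part for topological embeddings, and we also need an embedding in one more dimension.

\begin{lemma}\label{lem:sphere}
Let $\Sigma$ be a triangulated PL homology $m$-sphere, with $m\ge5$, and let $X$ be obtained by removing an open $m$-simplex. Then $\ePL(X)\le m+1$. If $\Sigma$ is a PL sphere, then $\ePL(X)=m$. If $\Sigma$ is not simply connected, then $e(X)=m+1$.
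\end{lemma}
\begin{proof}
Glue two copies of the manifold given by (T2) along $\Sigma$. By the Seifert--van Kampen theorem and the Mayer--Vietoris sequence, the result is a simply connected homology sphere. It is a PL $(m+1)$-sphere by (T3). A proper compact subpolyhedron of a PL sphere has a PL embedding in the Euclidean space of the same dimension as the sphere. Since $\dim X=m$, the first two claims follow.

For the third, suppose that $X$ is topologically embedded in $S^m$. The manifold $X$ has boundary $S^{m-1}$. Choose an open collar $S^{m-1}\times[0,1)$ of this boundary in $X$, and let $X'$ be its compact complement. The set $U=X\setminus\partial X$ is connected, and it is open in $S^m$ by invariance of domain. The set $V=S^m\setminus X'$ is open too, and
\[
U\cup V=S^m,\qquad U\cap V\cong S^{m-1}\times(0,1).
\]
A component of $V$ disjoint from $U$ would be open and closed in $S^m$. So every component of $V$ meets the connected set $U\cap V$, and $V$ is connected. As $U\cap V$ is simply connected, the free product $\pi_1(U)*\pi_1(V)$ is isomorphic to $\pi_1(S^m)$, which is trivial. Finally, $U$ is $\Sigma$ minus a closed $m$-simplex, so $\pi_1(\Sigma)\cong\pi_1(U)$ is trivial.\qed
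\end{proof}

The following theorem shows that no algorithm can recognize when one more negation can be saved.

\begin{theorem}\label{th:und}
For each $k\ge6$, there is a computable sequence of tight \L ukasiewicz MANLPs $\P_j$, each with $k+1$ negations, such that every $\P_j$ satisfies exactly one of the following statements, and no algorithm decides which.
\begin{enumerate}
\item $\P_j$ has a translation into a tight \L ukasiewicz MANLP with $k$ negations.
\item Every homeomorphic translation of $\P_j$, with arbitrary operators and constraints, has at least $k+1$ negations.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=k-1$, and take the sequence $\Sigma_j$ from (T1). Remove an open $m$-simplex from $\Sigma_j$, and let $X_j$ be the standard geometric realization of the remaining complex in a unit cube. By Lemmas~\ref{lem:sphere} and~\ref{lem:PL}(3), there is a rational PL homeomorphism from a rational polyhedron in $\R^k$ onto $X_j$. One can be found by exhaustive search, since bijectivity of a candidate is a sentence of linear real arithmetic.

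Apply Proposition~\ref{prop:real} to this homeomorphism, with $B=\varnothing$. We obtain a tight \L ukasiewicz MANLP $\P_j$ with $k+1$ negations such that $\SM(\P_j)$ is PL homeomorphic to $X_j$.

If $\Sigma_j$ is a PL sphere, then $\ePL(X_j)=k-1$, and (1) holds by Theorem~\ref{th:luk}. Otherwise $e(X_j)=k$, and (2) holds by Theorem~\ref{th:lower}. The two statements exclude each other, because tight \L ukasiewicz translations are homeomorphic. By (T1), no algorithm distinguishes them.\qed
\end{proof}

The translation of~\cite{CLM20} uses $k+1$ negations on $\P_j$. It is optimal among homeomorphic translations exactly in case (2), so its optimality is undecidable.

As in~\cite[Corollary~1.2]{MTW}, undecidability also yields a lower bound on size. The \emph{size} of a \L ukasiewicz program is the length of its text over a fixed finite alphabet.

\begin{corollary}\label{cor:size}
Let $k\ge6$ and let $f\colon\mathbb N\to\mathbb N$ be computable. There is a tight \L ukasiewicz MANLP with $k+1$ negations, of some size $s$, which has translations into tight \L ukasiewicz MANLPs with $k$ negations, but none of size at most $f(s)$.
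\end{corollary}
\begin{proof}
Suppose not. Given $\P_j$, of size $s$, list the finitely many tight \L ukasiewicz MANLPs with $k$ negations and size at most $f(s)$. By Proposition~\ref{prop:basic} and quantifier elimination, we can test whether each of them is a translation of $\P_j$. This decides statement (1) of Theorem~\ref{th:und}, a contradiction.\qed
\end{proof}

\section{Conclusions and future work}\label{sec:end}

For programs on $[0,1]$ with a compact set of at least two stable models, the least number of negations in a homeomorphic translation has been identified as the embedding dimension of that set plus one. The translation of~\cite{CLM20} attains this number on some programs and exceeds it by an arbitrarily large amount on others. Even for tight \L ukasiewicz programs, the optimum cannot be computed, and the last negation may only be saved at a non-computable cost in size.

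Several questions have not been settled here. For five negations, Theorem~\ref{th:luk} and Example~\ref{ex:load} make the decision problem equivalent to PL embeddability in $\R^4$, which our arguments do not reach. For a non-compact set of stable models, Lemma~\ref{lem:proj} only gives a continuous injection, and we have not determined the optimum over homeomorphic translations. Finally, it would be useful to know how many negations can be saved by translations of polynomial size, or by translations which proceed rule by rule.

\end{document}
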